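# A Square-Root Law for Predetermined Learning-Rate Schedules in Multi-Server Federated Learning with Overlapping Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server federated learning (FL) with overlapping areas, regional servers exchange information only through shared clients. The MS-FedAvg algorithm gives the servers a learning rate of their own. We determine how much this rate can accelerate training when clients participate independently and each upload reaches all covering servers. Let $1/\kappa$ be the spectral gap of the overlap network, and let $K\ge2$ be the smallest expected number of participants in a region. We construct a predetermined schedule that reduces the mean-square disagreement of the regional models by a constant factor in $O(\kappa/\sqrt K+\sqrt\kappa)$ rounds, on every connected network. It uses no momentum and no client state. The bound becomes $O(\sqrt\kappa)$ once the expected number of participants in every overlapping area exceeds a fixed polylogarithm of $\kappa$. We then consider $L$-smooth non-convex losses with initial gap $\Delta$, bounded relative dissimilarity, and additive noise and heterogeneity at most the target accuracy $\varepsilon$. For small $\varepsilon$, among predetermined schedules that are common to all servers and obey the usual bound on the effective step, the optimal worst-case number of rounds is $\Theta((\kappa/\sqrt K+\sqrt\kappa)L\Delta/\varepsilon^2)$. A constant regional rate needs $\Omega(\kappa L\Delta/\varepsilon^2)$.

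## 1 Introduction

FL trains a model on data that stay with the clients [3]. A distant cloud server makes each round slow, so it is attractive to use several nearby servers instead. FedMes [2] connects these servers through their overlapping coverage: a client that hears several servers averages their models, trains, and returns the result to all of them. Rounds become short, but information moves only one region per round.

Qu et al. [1] proposed MS-FedAvg, which adds a regional learning rate $\eta_g$ to FedMes. Under partial participation they recommend a constant $\eta_g$ proportional to the square root of the number of sampled clients. Their analysis treats each region separately and bounds the influence of the other regions by assumption. They leave two questions for future work: the consensus of the regional models, and the relation between topology and performance.

These questions decide what $\eta_g$ is worth. The regional rate multiplies the differences between neighboring models as well as the gradients, so a large constant rate makes averaging unstable. Without sampling noise, Chebyshev step sizes restore stability and give a quadratic speedup [6]–[8]. Under partial participation, however, the communication matrix itself is random. Each long step creates an error, later long steps amplify it, and the amplified error creates further noise.

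We find the order of the speedup that survives. Throughout, the network is static and connected, clients participate independently, and uploads reach all covering servers. Our contributions are the following.

1) We construct a schedule that reduces the mean-square disagreement by a constant factor in $O(\kappa/\sqrt K+\sqrt\kappa)$ rounds, for $K\ge 2$. With sufficiently many expected participants in each overlapping area, polylogarithmic in $\kappa$, it takes $O(\sqrt\kappa)$ rounds.

2) For smooth non-convex losses with bounded variance and dissimilarity, we bound the global gradient and the disagreement together. The leading term has linear speedup in the number of participants of the whole network.

3) When additive noise and heterogeneity are at most the small target accuracy, we prove a matching lower bound. It covers all predetermined nonnegative schedules of the two rates that are common to all servers and satisfy the condition $\eta_l\eta_g\le1/(LE)$ of [1]. Here $\eta_l$ is the local rate and $E$ is the number of local steps. The worst-case speedup over a constant regional rate is therefore $\Theta(\sqrt{\min\{K,\kappa\}})$.

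Section 2 describes the model and Section 3 the schedule. Section 4 states the results, which Section 5 discusses. Sections 6 and 7 cover related work and conclude. All proofs are in the appendices.

## 2 Preliminary of Multi-Server FL

There are $M\ge2$ servers and $N$ clients. Client $i$ is covered by a nonempty set $\mathcal M_i$ of $M_i$ servers. Server $m$ covers a region $\mathcal N_m$ of $N_m$ clients. We assume that the server–client graph is connected. Put

$$\tilde N=\sum_mN_m=\sum_iM_i,\qquad \pi_m=\frac{N_m}{\tilde N},\qquad \mu_i=\frac{M_i}{\tilde N}.$$

The objective is $f=\sum_i\mu_iF_i$, where $F_i$ is the loss of client $i$. To optimize the uniform average instead, each client multiplies its loss by $1/(N\mu_i)$.

All servers start from the same model $w^0$. In round $t$, client $i$ participates with probability $p$, independently of everything else. Let $\chi_i^t$ indicate this event. A participant starts from $w_i^{t,0}=M_i^{-1}\sum_{m\in\mathcal M_i}w_m^t$, takes $E$ stochastic gradient steps with rate $\eta_l^t$, and broadcasts the result $w_i^{t,E}$. Each server computes

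$$w_m^{t+1}=w_m^t+\frac{\eta_g^t}{pN_m}\sum_{i\in\mathcal N_m}\chi_i^t\,(w_i^{t,E}-w_m^t).\tag{1}$$

This is MS-FedAvg in the standard two-sided form [4], [5], in which $\eta_g$ multiplies the model change. The global model is $\bar w^t=\sum_m\pi_mw_m^t$, and the effective step is $\gamma_t=E\eta_l^t\eta_g^t$.

For collections $x=(x_m)$ of regional vectors we use the inner product $\langle x,x'\rangle=\sum_m\pi_m\,x_m\cdot x_m'$ and its norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. Let $\mathcal H=\{x:\sum_m\pi_mx_m=0\}$. With $\bar x_i=M_i^{-1}\sum_{m\in\mathcal M_i}x_m$, define

$$(D_ix)_m=\mathbf 1\{m\in\mathcal M_i\}\,\frac{x_m-\bar x_i}{N_m},\qquad A=\sum_iD_i,\qquad A_t=\sum_i\frac{\chi_i^t}{p}D_i.$$

A round with $\eta_l^t=0$ applies $I-\eta_g^tA_t$ to the regional models. Let $1/\kappa$ be the smallest eigenvalue of $A$ on $\mathcal H$. We use three participation counts:

$$K=p\min_mN_m,\qquad K_{\rm all}=\frac p{\max_i\mu_i},\qquad K_{\rm ov}=\frac pR,$$

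where $R$ is the least number such that $D_i\preceq RA$ for all $i$. We assume $K\ge2$.

Note that $K_{\rm all}\ge\max\{K,\ pN/\max_iM_i\}$. An *overlapping area* is a nonempty class of clients with the same set $\mathcal M_i$ of at least two servers. These clients have the same $D_i$, so $K_{\rm ov}$ is at least the smallest expected number of participants in an overlapping area. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 MS-FedAvg with a Scheduled Regional Learning Rate

We call $h_1,\dots,h_\Gamma\ge0$ a *mixing sequence* if

$$\mathbb E\|(I-h_\Gamma A_\Gamma)\cdots(I-h_1A_1)x\|^2\le\tfrac14\|x\|^2\qquad\text{for all }x\in\mathcal H.$$

Our mixing sequence repeats a recursively defined block. For $b=1,2,4,\dots$, fix one of two noise profiles,

$$\text{(I)}\ \ s_b=b^2/K,\qquad\qquad\text{(II)}\ \ s_b=1/K_{\rm ov},$$

and put $\delta_b=s_b^{1/100}$. A power of two $n\ge8$ is *admissible* if $\delta_2+\delta_4+\dots+\delta_n\le c_0$. Here $c_0\le1/4$ is an absolute constant fixed in Appendix B.

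Let $n$ be admissible. For $2\le b\le n$, let $b'$ be the largest power of two not exceeding $\max\{1,\delta_bb\}$. For $\alpha\in(0,\pi]$, let $S(1,\alpha)$ be the empty sequence, and define by concatenation

$$S(b,\alpha)=\Big(S(b',\pi),\ S(\tfrac b2,\pi-\tfrac\alpha2),\ h_{b,\alpha},\ S(\tfrac b2,\tfrac\alpha2),\ S(b',\pi)\Big),\qquad h_{b,\alpha}=\frac1{\sin^2\frac{\pi-\alpha/2}{b}}.\tag{2}$$

The three middle pieces arrange Chebyshev steps in the manner of Lebedev and Finogenov [7]. We call the two outer pieces *smoothers*. They damp the components that neighboring long steps would amplify. Their relative lengths are summable over all scales, so they cost only a constant factor.

**Algorithm 1** (scheduled MS-FedAvg). Given a mixing sequence $h_1,\dots,h_\Gamma$ and a step $\gamma>0$, alternate two phases.

1. *Learning:* run (1) for $\Gamma$ rounds with $\eta_g=1$ and $\eta_l=\gamma/E$.
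2. *Mixing:* run (1) for $\Gamma$ rounds with $\eta_l=0$ and $\eta_g=h_1,\dots,h_\Gamma$.

Each server stores one model, clients keep no state, and each message is one model.

## 4 Convergence Analysis of Scheduled MS-FedAvg

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz, and $f(w^0)-\inf f\le\Delta$.

**Assumption 2** (Local noise). Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3** (Dissimilarity [4]). For some $\zeta\ge0$, some $B\ge1$ and all $w$,
$$\sum_i\mu_i|\nabla F_i(w)|^2\le\zeta^2+B^2|\nabla f(w)|^2.$$

We write $\nu^2=\zeta^2+\sigma^2/E$ and measure the error by

$$\mathcal E_t=\mathbb E|\nabla f(\bar w^t)|^2+L^2\sum_m\pi_m\,\mathbb E|w_m^t-\bar w^t|^2.$$

This also controls the regional models, because $\sum_m\pi_m\mathbb E|\nabla f(w_m^t)|^2\le2\mathcal E_t$. The analysis rests on two lemmas that do not involve the losses.

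**Lemma 1.** *Each $D_i$ is self-adjoint, positive semidefinite and zero on constant collections. On $\mathcal H$ we have $0\prec A\preceq I$. The operator $\Xi_t=A_t-A$ has mean zero and satisfies, for $x\in\mathcal H$,*

$$\mathbb E\|\Xi_tx\|^2\le\frac{\langle x,Ax\rangle}K,\qquad \mathbb E\langle\Xi_tx,A^{-1}\Xi_tx\rangle\le\frac{\langle x,Ax\rangle}{K_{\rm ov}}.\tag{3}$$

*Proof.* See Appendix A. □

**Lemma 2.** *Let $n$ be admissible for profile (I) or (II). Then $S(n,\pi)=(h_1,\dots,h_\ell)$ has length $\ell\le2n$, and for all $x\in\mathcal H$,*

$$\mathbb E\|(I-h_\ell A_\ell)\cdots(I-h_1A_1)x\|^2\le\Big(1-\frac{\min\{1,n^2/\kappa\}}{80}\Big)\|x\|^2.$$

*Proof.* See Appendix B. □

### 4.1 Consensus Analysis for Partial Client Participation

**Theorem 1.** *Consider any network as in Section 2.*

*(i) There is a mixing sequence, depending only on $\kappa$ and $K$, of length $\Gamma\le C(\kappa/\sqrt K+\sqrt\kappa)$.*

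*(ii) If $K_{\rm ov}\ge C\log^{100}(2\kappa)$, there is a mixing sequence, depending only on $\kappa$ and $K_{\rm ov}$, of length $\Gamma\le C\sqrt\kappa$.*

*Proof.* See Appendix B. □

**Remark 1.** For $K\le\kappa$, the rates in (i) have mean of order $\sqrt K$ and maximum of order $K$. The square-root scaling proposed in [1] is thus attainable as a time average. It is not attainable in general by a constant rate, since $I-\eta_gA$ is unstable once $\eta_g>2/\lambda_{\max}(A)$.

**Remark 2.** Place equal regions on a $\sqrt M\times\sqrt M$ torus. Let each adjacent pair share one eighth of their clients, with no other overlap. Then $\kappa=\Theta(M)$ and $K_{\rm ov}\ge K/8$. By (ii), polylogarithmically many participants per region give $\Gamma=O(\sqrt M)$, which is the order of the network diameter.

### 4.2 Convergence Analysis for Non-Convex Losses

**Theorem 2.** *Let Assumptions 1–3 hold. Run Algorithm 1 with any mixing sequence of length $\Gamma$ and with*

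$$\gamma=\frac{c_1}L\min\Big\{\frac1{\Gamma B},\ \frac{K_{\rm all}}{B^2},\ \frac\varepsilon{\Gamma\nu},\ \frac{K_{\rm all}\varepsilon^2}{\nu^2}\Big\},$$

*where $c_1$ is a sufficiently small absolute constant. Then $\min_{t\le T}\mathcal E_t\le\varepsilon^2$ for some*

$$T\le CL\Delta\Big(\frac{\nu^2}{K_{\rm all}\,\varepsilon^4}+\frac{\Gamma\nu}{\varepsilon^3}+\frac{\Gamma B+B^2/K_{\rm all}}{\varepsilon^2}\Big).$$

*Proof.* See Appendix C. □

**Remark 3.** The first term is that of a single server with $K_{\rm all}$ participants per round. If each client hears a bounded number of servers, then $K_{\rm all}=\Theta(pN)$. The spectral gap enters only through $\Gamma$.

### 4.3 Lower Bound for Two-Sided Learning Rates

A *standard schedule* is a deterministic sequence $(\eta_g^t,\eta_l^t)$ of nonnegative rates with $\gamma_t\le1/L$. It may depend on the network and on all problem parameters. There is no upper bound on $\eta_g^t$ itself.

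**Theorem 3.** *Let $\kappa\ge32$, $K\ge2$ and $E\ge1$ be integers, and suppose that $L\Delta/\varepsilon^2\ge C\log(\kappa K)$. There is a network with parameters $\kappa$ and $K$, in which each client hears at most two servers, and there are losses on $\mathbb R^2$ satisfying Assumptions 1–3 with $\zeta=0$, $B=2$ and $\nu=\varepsilon$, such that the following holds.*

*Every standard schedule that achieves $\mathcal E_T\le\varepsilon^2$ has*

$$T\ge c\Big(\frac\kappa{\sqrt K}+\sqrt\kappa\Big)\frac{L\Delta}{\varepsilon^2}.$$

*If $\eta_g^t$ is constant in $t$, then $T\ge c\kappa L\Delta/\varepsilon^2$.*

*If every nonzero $\gamma_t$ is at least $L^{-1}\exp(-L\Delta/(128\varepsilon^2))$, both bounds also hold for the weaker goal $\mathbb E|\nabla f(\bar w^T)|^2\le\varepsilon^2$.*

*Proof.* See Appendix D. □

When $B=2$ and $\nu\le\varepsilon$, Theorem 2 applies with $\gamma=c/(L\Gamma)$ and gives $T=O(\Gamma L\Delta/\varepsilon^2)$. The all-ones sequence of length $\lceil3\kappa\rceil$ is also a mixing sequence, by (4) in Appendix A. The three theorems therefore give the following.

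**Corollary 1.** *Take $\kappa,K,E,\varepsilon$ as in Theorem 3. Consider all networks with parameters $\kappa$ and $K$, and all losses satisfying Assumptions 1–3 with $B=2$ and $\nu\le\varepsilon$. The optimal worst-case number of rounds in which a standard schedule reaches $\mathcal E_t\le\varepsilon^2$ is*

$$\Theta\Big(\frac{\kappa}{\sqrt{\min\{K,\kappa\}}}\cdot\frac{L\Delta}{\varepsilon^2}\Big).$$

*With a constant regional rate it is $\Theta(\kappa L\Delta/\varepsilon^2)$.*

## 5 Discussion of Scheduled MS-FedAvg

**Convergence Rate:** Table 1 collects the bounds. In this setting, no constant regional rate improves on the FedMes choice $\eta_g=1$ by more than a constant factor in the worst case.

*Table 1. Rounds in the setting of Corollary 1, in units of $L\Delta/\varepsilon^2$.*

| Regional rate | Networks | Rounds |
|---|---|---|
| Best constant | worst case | $\Theta(\kappa)$ |
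| Best standard schedule | worst case | $\Theta(\kappa/\sqrt K+\sqrt\kappa)$ |
| Schedule (2), profile (II) | $K_{\rm ov}\ge C\log^{100}(2\kappa)$ | $O(\sqrt\kappa)$ |

**Origin of the Square Root:** Sampling noise on weak overlaps makes steps much larger than $K$ useless. Stability on strong overlaps then limits the average step to the order of the square root of the largest useful step.

**Comparison to Momentum:** For profile (I), the proof of Lemma 2 uses only that the $A_t$ are independent with mean $0\prec A\preceq I$ and satisfy the first bound in (3). It therefore covers minibatch SGD with batch size $K$ on consistent least squares, with features of norm at most one and Hessian at least $I/\kappa$. Step sizes alone reach relative mean-square error $\epsilon\le 1/2$ in $O((\kappa/\sqrt K+\sqrt\kappa)\log(1/\epsilon))$ steps.

For $\kappa\ge32$, no predetermined nonnegative schedule does better on this class. Indeed, a scalar Bernoulli($\lambda$) feature multiplies the mean-square error by $(1-h\lambda)^2+h^2\lambda(1-\lambda)/K$ in a step of size $h$, and Lemma 5 in Appendix D applies. Momentum achieves $\kappa/K$ in place of $\kappa/\sqrt K$ [10]. Sampling noise thus separates two mechanisms that have the same rate on deterministic quadratics.

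**Limitations:** The constants and the exponent $100$ are not optimized, and they are too large to guide practical tuning. We report no experiments. The lower bound does not cover adaptive or server-specific rates, and we do not claim that the $\varepsilon^{-3}$ term of Theorem 2 is tight.

Our participation model also differs from the partial participation schemes of [1], where each server samples its own clients. If each server samples at least $K$ clients uniformly, the first bound in (3) still holds. Theorem 1(i) then holds for the disagreement, with $A_t$ replaced by its projection to $\mathcal H$. Mixing no longer preserves $\bar w^t$, however, and we do not claim Theorems 2 and 3 for those schemes.

## 6 Related Work

The architecture is due to [2], and its two-sided version to [1]. Later work assigns overlapping clients as explicit relays between servers [17], [18]. Server learning rates for a single server are analyzed in [4], [5], [19], where no disagreement between servers arises.

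Chebyshev step sizes go back to Young [6], and their stable recursive ordering to Lebedev and Finogenov [7]. The closest work is that of Agarwal, Goel and Zhang [8], who bound the amplification of additive perturbations by a polynomial in the condition number. Lemma 3 below belongs to this line of work. Surrounding a large correction by smoothing steps is an idea from multigrid [21]. Our additions are the smoothers of summable cost, the control of all orders of multiplicative noise, and the matching lower bound.

Recursive long-step schedules for deterministic convex optimization appear in [13]. Stochastic versions with additive noise of bounded variance are studied in [14], [15]; see also [16]. For interpolating least squares, the benefit of batching saturates under a constant step [20], and momentum extends it [10].

Accelerated gossip usually relies on a fixed communication matrix [11] or on a second variable at each node [12]. Our proof of Theorem 2 follows the analysis of decentralized SGD with a multi-round contraction in [9]. We give it in full because our matrices have negative entries and are correlated with the gradient sampling.

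## 7 Conclusion

Under independent participation with broadcast uploads, a scheduled regional learning rate accelerates multi-server FL without extra memory or larger messages. In the low-noise setting of Corollary 1, the optimal worst-case gain of a standard schedule over a constant rate is of order $\sqrt{\min\{K,\kappa\}}$. Practical constants, server-specific rates and moving clients remain open.

## Appendix A: Proof of Lemma 1

From the definitions,

$$\langle x',D_ix\rangle=\frac1{\tilde N}\sum_{m\in\mathcal M_i}(x'_m-\bar x'_i)\cdot(x_m-\bar x_i).$$

So $D_i$ is self-adjoint, positive semidefinite and zero on constants. In particular it maps into $\mathcal H$. Summing over $i$ gives $\langle x,Ax\rangle\le\tilde N^{-1}\sum_i\sum_{m\in\mathcal M_i}|x_m|^2=\|x\|^2$. By connectivity, $\langle x,Ax\rangle=0$ only for constant $x$.

We have $\|D_ix\|^2\le\langle x,D_ix\rangle/\min_mN_m$. Also, $D_i\preceq RA$ implies $D_iA^{-1}D_i\preceq RD_i$ on $\mathcal H$. Now $\Xi_t=\sum_i(\chi_i^t/p-1)D_i$, and the coefficients are independent and centered, with variance at most $1/p$. Adding their contributions proves (3). □

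We record a consequence. Since $K\ge2$ and $A^2\preceq A$, every $x\in\mathcal H$ satisfies

$$\mathbb E\|(I-A_t)x\|^2\le\|x\|^2-\Big(1-\frac1K\Big)\langle x,Ax\rangle\le\Big(1-\frac1{2\kappa}\Big)\|x\|^2.\tag{4}$$

## Appendix B: Proofs of Lemma 2 and Theorem 1

### B.1 The mean of a block

For a power of two $b$ and $\alpha\in(0,\pi]$, let

$$q_{b,\alpha}(\lambda)=\prod_{j=1}^{b-1}\Big(1-\frac\lambda{\sin^2\frac{\alpha+2\pi j}{2b}}\Big).$$

Write $\lambda=\sin^2(\phi/2)$. Factoring $\cos b\phi-\cos\alpha$ as a polynomial in $\cos\phi$ gives

$$\Big(1-\frac\lambda{\sin^2\frac\alpha{2b}}\Big)q_{b,\alpha}(\lambda)=\frac{\cos b\phi-\cos\alpha}{1-\cos\alpha}.\tag{5}$$

The inequalities $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$ give $b^2/10\le h_{b,\alpha}\le b^2$ for $b\ge 2$.

**Lemma 3.** *Let $\lambda\in(0,1]$.*

*(a) For $b\ge2$, put $h=h_{b,\alpha}$, $q^-=q_{b/2,\pi-\alpha/2}$ and $q^+=q_{b/2,\alpha/2}$. Then $q_{b,\alpha}=q^-(1-h\lambda)q^+$ and $|(1-h\lambda)q^\pm|\le1$.*

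*(b) $|q_{b,\alpha}(\lambda)|\le\min\{1,5/(b^2\lambda)\}$.*

*(c) For $n\ge8$, $|q_{n,\alpha}(\lambda)|\le1-\min\{1,n^2\lambda\}/40$.*

*Proof.* The factors with even $j$ form $q^+$. After the reflection $u\mapsto\pi-u$ inside the sine, those with odd $j$ form $(1-h\lambda)q^-$. Identity (5), at the angle $\pi-\alpha/2\ge\pi/2$, gives $|(1-h\lambda)q^-|\le1$. Hence

$$|q_{b,\alpha}|\le|q_{b/2,\alpha/2}|\le\dots\le1.\tag{6}$$

Put $\beta=\alpha/2$ and $r=\sin^2(\beta/b)$, so that $r\le1/h$. For $\lambda\le1/h$, the bound $|(1-h\lambda)q^+|\le1$ follows from (6). For $\lambda>1/h$, (5) gives

$$|(1-h\lambda)q^+|\le hr\,\frac{\lambda-1/h}{\lambda-r}\cdot\frac{1+\cos\beta}{1-\cos\beta}\le hr\cot^2\frac\beta2.$$

The function $t\mapsto\sin(\beta t)/\sin((\pi-\beta)t)$ is nondecreasing on $(0,1/2]$, because $u\cot u$ is decreasing. Comparing $t=1/b$ with $t=1/2$ gives $hr\le\tan^2(\beta/2)$. This proves (a).

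For (b), put $r=\sin^2(\alpha/2b)$. If $\lambda\ge2r$, then (5) gives
$$|q_{b,\alpha}|\le\frac{2r}{\lambda\sin^2(\alpha/2)}\le\frac{\pi^2}{2b^2\lambda}.$$
If $\lambda<2r$, then $5/(b^2\lambda)>1$ and (6) suffices.

For (c), if $\lambda>1/4$ then (b) gives $|q_{n,\alpha}|\le5/16$. Otherwise let $b\ge2$ be the largest power of two with $b\le n$ and $b^2\lambda\le1$. By (6) and the factorization in (a), $|q_{n,\alpha}|\le1-b^2\lambda/10$. Finally, $b^2\lambda\ge\min\{1,n^2\lambda\}/4$. □

Let $Q_{b,\alpha}$ be the product of the independent operators $I-h_tA_t$ along $S(b,\alpha)$, acting on $\mathcal H$. Its mean is $P_{b,\alpha}(A)$, where $P_{b,\alpha}(\lambda)=\prod_t(1-h_t\lambda)$. Induction on (2), using Lemma 3, gives

$$|P_{b,\alpha}|\le|q_{b,\alpha}|\quad\text{on }(0,1].\tag{7}$$

### B.2 Weighted second moments

At scale $b$, put $y=b^2\lambda$. For a random operator $Z$ and positive functions $v,v'$ of $y$, let $V_b(Z;v\to v')$ be the least $\rho$ such that

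$$\mathbb E\langle Zx,v'(b^2A)Zx\rangle\le\rho\,\langle x,v(b^2A)x\rangle\qquad\text{for all }x\in\mathcal H.$$

Three rules follow from the definition.

- For independent operators, $V_b(Z_2Z_1;v\to v'')\le V_b(Z_2;v'\to v'')\,V_b(Z_1;v\to v')$.
- For a polynomial $P$, $V_b(P(A);v\to v')\le\sup_{0<\lambda\le1}v'P^2/v$.
- For another scale $k$,
$$V_b(Z;y^r\to y^{r'})=(b/k)^{2(r'-r)}\,V_k(Z;y^r\to y^{r'}).\tag{8}$$

Let $\vartheta=1$ for profile (I) and $\vartheta=0$ for profile (II), and put $a=1-\vartheta/2$. Define

$$U_b(Z)=V_b(Z;y\to y^{\vartheta-1}),\qquad U_b^-(Z)=V_b(Z;y^{-a}\to y^{\vartheta-1}),\qquad U_b^+(Z)=V_b(Z;y\to y^{2-a}),$$

$$W_b(Z)=V_b\big(Z;\ \min\{y,y^{-a}\}\to\max\{y^{\vartheta-1},y^{2-a}\}\big).$$

Consider the four quantities with input weight $y$ or $y^{-a}$ and output weight $y^{\vartheta-1}$ or $y^{2-a}$. Each is at most $W_b(Z)$. Conversely, split $x$ into its spectral parts $y\le1$ and $y>1$, and bound the maximum of the output weights by their sum. This gives

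$$W_b(Z)\le4\times(\text{the largest of the four quantities}).\tag{9}$$

For either profile, (3) says that

$$U_b(b^2\Xi_t)\le s_b.\tag{10}$$

### B.3 The noise of a block

**Lemma 4.** *Let $c_0$ be sufficiently small and let $n$ be admissible. For every power of two $b\le n$ and every $\alpha\in(0,\pi]$, the operator $\tilde Q=Q_{b,\alpha}-\mathbb EQ_{b,\alpha}$ satisfies*

$$U_b(\tilde Q)\le s_b^{3/4},\qquad U_b^\pm(\tilde Q)\le s_b^{1/2}\,\Sigma_b,\qquad W_b(\tilde Q)\le201\,s_b^{1/2},$$

*where $\Sigma_b=\delta_2+\delta_4+\dots+\delta_b$ and $\Sigma_1=0$.*

*Proof.* We use induction on $b$. For $b=1$ we have $\tilde Q=0$. Let $b\ge2$, and write $s=s_b$ and $\delta=\delta_b$. Then $s\le c_0^{100}$, and $s_k\le s$ for $k\le b$. The constants $C$ below do not depend on $c_0$.

By (2), $Q_{b,\alpha}=Q_5Q_4Q_3Q_2Q_1$ with independent factors. Here $Q_1,Q_5$ are the smoothers, $Q_2,Q_4$ are the half blocks, and $Q_3$ is the single step. Write $Q_j=P_j+\tilde Q_j$ with $P_j=\mathbb EQ_j$. Expanding gives

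$$\tilde Q=\sum_{\emptyset\ne J\subseteq\{1,\dots,5\}}Z_J,$$

where $Z_J$ has the factor $\tilde Q_j$ for $j\in J$ and the factor $P_j$ otherwise. A cross term between two different sets contains some centered independent factor exactly once, so its expectation is zero. Each weighted second moment of $\tilde Q$ is therefore at most the sum of those of the $Z_J$.

Every sub-block has scale at least $\delta b/2$. By (7) and Lemma 3,

$$|P_j|\le z(y):=\min\Big\{1,\frac{20}{\delta^2y}\Big\}\quad(j\ne3),\qquad |P_2P_3|,\ |P_3P_4|\le1,\qquad |P_2P_3P_4|\le\min\Big\{1,\frac5y\Big\}.\tag{11}$$

Either the smoothers are empty or $b'\le\delta b$. So the induction hypothesis, (8) and (10) give

$$U_b(\tilde Q_1),\,U_b(\tilde Q_5)\le\delta^2s^{3/4},\qquad U_b(\tilde Q_2),\,U_b(\tilde Q_4)\le\tfrac14s^{3/4},\qquad U_b(\tilde Q_3)\le s.\tag{12}$$

For $U^\pm$, the factor in (8) is $(b/b')^\vartheta=(s/s_{b'})^{1/2}$. Hence

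$$U_b^\pm(\tilde Q_1),\ U_b^\pm(\tilde Q_5)\le s^{1/2}\,\Sigma_{b'}.\tag{13}$$

*Step 1: one noisy factor.* In $Z_{\{j\}}$, the products of means before and after $\tilde Q_j$ are bounded by one, by (11). So (12) gives

$$\sum_jU_b(Z_{\{j\}})\le(\tfrac12+2\delta^2)s^{3/4}+s.\tag{14}$$

For $j=2,3,4$, both products are bounded by $z$. Since $1-\vartheta\le a\le1$,

$$yz^2\le400\delta^{-4}\min\{y,y^{-a}\},\qquad z^2\max\{y^{\vartheta-1},y^{2-a}\}\le400\delta^{-4}y^{\vartheta-1}.$$

It follows that

$$W_b(Z_{\{j\}})\le C\delta^{-8}s^{3/4}=Cs^{0.67}\qquad(j=2,3,4).\tag{15}$$

For $j=1$ the product after the noise, and for $j=5$ the product before it, is a polynomial $P$ with $|P|\le\min\{1,5/y\}$. Such a polynomial satisfies $y^{2-a}P^2\le25y^{\vartheta-1}$ and $yP^2\le25y^{-a}$. With (12) and (13), this yields

$$U_b^-(Z_{\{1\}}),\ U_b^+(Z_{\{5\}})\le s^{1/2}\,\Sigma_{b'},\qquad U_b^+(Z_{\{1\}}),\ U_b^-(Z_{\{5\}})\le25s^{3/4}.\tag{16}$$

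It also yields $V_b(Z_{\{j\}};y^{-a}\to y^{2-a})\le25s^{1/2}$ for $j=1,5$. By (9),

$$W_b(Z_{\{1\}}),\ W_b(Z_{\{5\}})\le100s^{1/2}.\tag{17}$$

*Step 2: several noisy factors.* Put

$$\psi=\min\{1,y\},\qquad Y=\max\{1,y\},\qquad v_-=Y^{-a},\qquad v_+=Y^{2-a}.$$

The weights defining $W_b$ are $\psi v_-$ and $\psi^{\vartheta-1}v_+$. For $j\ne3$, (11), (8), (9) and the induction hypothesis give

$$V_b(P_j;v_-\to v_+)\le C\delta^{-4},\qquad V_b(\tilde Q_j;\psi v_-\to\psi^{\vartheta-1}v_+)\le C\delta^{-4}s^{1/2}.$$

For the single step, note that $|P_3|\le Y$, that $y\le\psi v_+$, and that $\psi^{\vartheta-1}v_-\le y^{\vartheta-1}$. Thus

$$V_b(P_3;v_+\to v_-)\le1,\qquad V_b(\tilde Q_3;\psi v_+\to\psi^{\vartheta-1}v_-)\le s.$$

The bounds on the means are unchanged if both weights are multiplied by the same function. The bounds on the noises remain valid if either power of $\psi$ is deleted, because $\psi\le1\le\psi^{\vartheta-1}$.

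Now compose the five bounds for $Z_J$, using $v_-\le v_+$ after the first and the fourth factor. Keep the multiplier $\psi$ until the first noisy factor, and the multiplier $\psi^{\vartheta-1}$ after the last one. For $|J|\ge2$ we obtain

$$W_b(Z_J)\le C\delta^{-16}s=Cs^{0.84}.\tag{18}$$

*Step 3: summation.* For small $c_0$, (14)–(18) give

$$U_b(\tilde Q)\le(\tfrac12+2\delta^2)s^{3/4}+Cs^{0.84}\le s^{3/4},$$

$$U_b^\pm(\tilde Q)\le s^{1/2}\,\Sigma_{b'}+Cs^{0.67}\le s^{1/2}(\Sigma_{b'}+\delta)\le s^{1/2}\,\Sigma_b,$$

$$W_b(\tilde Q)\le200s^{1/2}+Cs^{0.67}\le201s^{1/2}.$$

The second line uses $\delta s^{1/2}=s^{0.51}$ and $b'<b$. □

### B.4 Proof of Lemma 2

The length $\ell_b$ of $S(b,\alpha)$ satisfies $\ell_b+1=2(\ell_{b/2}+1)+2\ell_{b'}$, with $\ell_1=0$. Induction gives $\ell_b+1\le b(1+4\Sigma_b)\le2b$.

At scale $n$, the input weight of $W_n$ is at most $\psi=\min\{1,n^2\lambda\}$, and its output weight is at least one. By (7), Lemma 3(c) and Lemma 4,

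$$\mathbb E\|Q_{n,\pi}x\|^2=\|P_{n,\pi}(A)x\|^2+\mathbb E\|\tilde Qx\|^2\le\|x\|^2-\Big(\frac1{40}-201s_n^{1/2}\Big)\langle x,\psi x\rangle.$$

For small $c_0$ the bracket is at least $1/80$. On $\mathcal H$ we have $\psi\ge\min\{1,n^2/\kappa\}$. □

### B.5 Proof of Theorem 1

By Lemma 2, repeating an admissible block $O(1+\kappa/n^2)$ times gives a mixing sequence of length $O(n+\kappa/n)$.

For profile (I), $\Sigma_n$ is a geometric sum, and $\Sigma_n\le C(n^2/K)^{1/100}$. So there is an absolute constant $c_2$ such that every power of two $n\ge8$ with $n^2\le c_2K$ is admissible. If $c_2K\ge64$, take the largest power of two with $n^2\le\min\{c_2K,64\kappa\}$. If $c_2K<64$, then $K$ is bounded, and $\lceil3\kappa\rceil$ ones suffice by (4). This proves (i).

For profile (II), $\Sigma_n=K_{\rm ov}^{-1/100}\log_2n$. Under the hypothesis of (ii), the largest power of two with $n^2\le64\kappa$ is admissible. This proves (ii). □

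For Remark 1, induction on (2) shows that the entries of $S(b,\alpha)$ sum to at most $3b^2$. The middle entry is at least $b^2/10$, and $b-1\le\ell_b\le2b$.

## Appendix C: Proof of Theorem 2

Mixing rounds preserve $\bar w$, because $A_t$ maps into $\mathcal H$. In this appendix, $t=0,\dots,T'-1$ indexes only the learning rounds.

Let every client perform its local steps virtually, whether or not it participates. Let $g_i^t$ be the average of its $E$ stochastic gradients. These vectors are independent of $\chi^t$. The collection $X^t=(w_m^t)$ is mapped to $(I-A_t)X^t-\gamma G^t$, and $\bar w^{t+1}=\bar w^t-\gamma\hat g^t$, where

$$G_m^t=\frac1{pN_m}\sum_{i\in\mathcal N_m}\chi_i^tg_i^t,\qquad \hat g^t=\sum_i\mu_i\frac{\chi_i^t}pg_i^t.$$

Define

$$u_t=\mathbb E|\nabla f(\bar w^t)|^2,\qquad \Omega_t=\sum_m\pi_m\mathbb E|w_m^t-\bar w^t|^2,$$
$$d_t=\max_{e<E}\sum_i\mu_i\mathbb E|w_i^{t,e}-\bar w^t|^2,\qquad H_t=\nu^2+B^2u_t.$$

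Take $c_1\le1/20$, so that $\Gamma L\gamma\le1/20$.

*Local drift.* Split $w_i^{t,e}-\bar w^t$ into four parts: the initial difference, the accumulated noise, the accumulated gradients at $\bar w^t$, and the accumulated gradient differences. By Jensen's inequality, the first part has weighted second moment at most $\Omega_t$. Therefore $d_t\le4\Omega_t+4\gamma^2H_t+4\gamma^2L^2d_t$. Splitting $g_i^t$ in the same way, we obtain

$$d_t\le8\Omega_t+8\gamma^2H_t,\qquad \sum_i\mu_i\mathbb E|g_i^t|^2\le3(H_t+L^2d_t).\tag{19}$$

*Disagreement.* Since $pN_m\ge1$, we have $\mathbb E|G_m^t|^2\le2N_m^{-1}\sum_{i\in\mathcal N_m}\mathbb E|g_i^t|^2$. Hence $\mathbb E\|G^t\|^2\le6(H_t+L^2d_t)$.

By (4) and Minkowski's inequality, a learning round increases $\sqrt\Omega$ by at most $\gamma(\mathbb E\|G^t\|^2)^{1/2}$. A mixing phase multiplies it by at most $1/2$. Since $\Omega_0=0$,

$$\sqrt{\Omega_t}\le\gamma\sum_{k<t}2^{-\lfloor(t-k)/\Gamma\rfloor}\,(\mathbb E\|G^k\|^2)^{1/2}.$$

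The kernel has sum at most $2\Gamma$. Write $\bar u,\bar\Omega,\bar d,\bar H$ for averages over $t<T'$. Young's convolution inequality gives $\bar\Omega\le24\Gamma^2\gamma^2(\bar H+L^2\bar d)$. Combining this with (19) and $\Gamma L\gamma\le1/20$ gives

$$\bar d\le400\Gamma^2\gamma^2\bar H,\qquad\bar\Omega\le48\Gamma^2\gamma^2\bar H.\tag{20}$$

*Descent.* Unbiasedness and smoothness give $\mathbb E[\nabla f(\bar w^t)\cdot\hat g^t]\ge(u_t-L^2d_t)/2$. Independence across clients, (19) and $K_{\rm all}\ge1$ give

$$\mathbb E|\hat g^t|^2\le\mathbb E\Big|\sum_i\mu_ig_i^t\Big|^2+\frac1{K_{\rm all}}\sum_i\mu_i\mathbb E|g_i^t|^2\le3u_t+6L^2d_t+\frac{6H_t}{K_{\rm all}}.$$

Insert these bounds in the descent inequality for $f$, sum over $t$, and use (20):

$$\bar u+L^2\bar\Omega\le\frac{2\Delta}{\gamma T'}+3L\gamma\,\bar u+C\Big(\Gamma^2L^2\gamma^2+\frac{L\gamma}{K_{\rm all}}\Big)(\nu^2+B^2\bar u).$$

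By the choice of $\gamma$, the last two terms total at most $Cc_1(\varepsilon^2+\bar u)$. The same is true for any smaller $\gamma$. Take $c_1$ small and $T'=\lceil8\Delta/(\gamma\varepsilon^2)\rceil$. Then $\bar u+L^2\bar\Omega\le\varepsilon^2$, so some learning round has error at most $\varepsilon^2$. Learning round $t$ begins after at most $2t\le16\Delta/(\gamma\varepsilon^2)$ rounds in total. □

## Appendix D: Proof of Theorem 3

Put $\Gamma_*=\kappa/\sqrt K+\sqrt\kappa$, and note that $\Gamma_*\le2\kappa$.

**Lemma 5.** *For $\kappa\ge32$, $K\ge1$ and any $h_1,\dots,h_T\ge0$,*

$$\max_{1/\kappa\le\lambda\le1/4}\ \prod_{t=1}^T\Big[(1-h_t\lambda)^2+\frac{h_t^2\lambda}{16K}\Big]\ge e^{-CT/\Gamma_*}.$$

*Proof.* We use Chebyshev's extremal inequality [22]. A real polynomial of degree at most $T$ that is bounded by one on $[-1,1]$ is bounded by $\cosh(T\operatorname{arccosh}|x|)$ at every real $x$ with $|x|\ge1$. Rescale the interval and use $\operatorname{arccosh}(1+u)\le\sqrt{2u}$. For $0<\tau\le1/8$ and $\deg P\le T$, this gives

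$$|P(0)|,\ |P(-\tau)|\le e^{8T\sqrt\tau}\max_{[\tau,1/4]}|P|.\tag{21}$$

If $\kappa\le64K$, apply (21) to $P=\prod_t(1-h_t\lambda)$ with $\tau=1/\kappa$. The claim follows, since $P(0)=1$ and $\Gamma_*\le9\sqrt\kappa$.

Suppose that $\kappa>64K$, and put $\tau=1/(32K)$. A factor with $h_t\ge1/\tau$ is at least one for every $\lambda$, so we may discard it. Let $P=\prod(1-h_t\lambda)$ over the remaining steps. We may assume $|P|\le1$ on $[\tau,1/4]$, since otherwise we are done. Then

$$\exp\Big(\frac\tau2\sum h_t\Big)\le\prod(1+\tau h_t)=P(-\tau)\le e^{8T\sqrt\tau}.$$

Thus $\sum h_t\le91T\sqrt K$. Each remaining step has $h_t/\kappa\le1/2$, so $P(1/\kappa)\ge\exp(-182T\sqrt K/\kappa)$. Finally, $\Gamma_*\le2\kappa/\sqrt K$. □

**The network.** Put $N_1=2\kappa K$ and $p=1/(2\kappa)$. There is one hub server. For each integer $j$ with $4K\le j\le\kappa K$, there are two *twin* leaf servers. Each twin covers $N_1$ clients. Of these, $j$ are shared with the hub and the rest are exclusive to the twin. The hub also has $5N_1^2$ exclusive clients.

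Then $p\min_mN_m=K$. There are at most $N_1$ leaves, so $\tilde N\le6.5N_1^2$, and each leaf has weight $\pi_*\ge1/(7N_1)$. Put $\lambda_j=j/(2N_1)\in[1/\kappa,1/4]$. For $x\in\mathcal H$,

$$\langle x,Ax\rangle=\sum_{\text{leaves }m}\pi_*\lambda_{j(m)}|x_m-x_{\rm hub}|^2\ge\frac{\|x\|^2}\kappa.$$

Equality holds when the twins with $j=4K$ have opposite values and all other entries are zero. So the gap is exactly $1/\kappa$.

**The losses.** Let $w=(y,z)$, $w^0=0$ and $F_i(y,z)=g(y)+c_iz^2/2$. The derivative $g'$ equals $-2\varepsilon$ for $y\le\Delta/(4\varepsilon)$. It then rises with slope $L$ until it reaches zero, and stays zero. The curvatures are:

- $c_i=-L$ for $N_1/2$ of the exclusive clients of each leaf;
- $c_i=L$ for the exclusive clients of the hub;
- $c_i=0$ for all other clients.

Clients with $c_i=-L$ have independent symmetric noise $\pm\varepsilon\sqrt E$ in the $z$-coordinate of each gradient. There is no other gradient noise.

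We have $\sum_i\mu_ic_i\ge4.5L/6.5\ge L/2$. So Assumption 3 holds with $\zeta=0$ and $B=2$, and $\nu=\varepsilon$. Also $f(w^0)-\inf f=\Delta/2+2\varepsilon^2/L\le\Delta$.

**The first coordinate forces a large total step.** Let $\Lambda=L\Delta/(16\varepsilon^2)$, which we may assume is at least $4$. We have $\bar y^T\ge0$ and $\mathbb E\bar y^T\le2\varepsilon\sum_{t<T}\gamma_t$. If $L\sum_{t<T}\gamma_t\le\Lambda$, Markov's inequality gives $\bar y^T\le\Delta/(4\varepsilon)$ with probability at least $1/2$. Then $\mathbb E|\nabla f(\bar w^T)|^2\ge2\varepsilon^2$. Either goal in the theorem therefore requires

$$\sum_{t<T}L\gamma_t>\Lambda.\tag{22}$$

**The second coordinate turns this step into disagreement.** Put $\rho_t=(1+\eta_l^tL)^E-1$. By (1), a leaf $m$ with index $j$ evolves as

$$z_m^{t+1}=(1+\alpha_m)z_m^t+\beta_mz_{\rm hub}^t+\xi_m,\qquad \alpha_m=\frac{\eta_g^t}K\Big(\rho_tk_m-\frac{k'_m}2\Big),\qquad \beta_m=\frac{\eta_g^tk'_m}{2K}.$$

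Here $k_m\sim\mathrm{Bin}(N_1/2,p)$ and $k_m'\sim\mathrm{Bin}(j,p)$ are independent participation counts. The noise $\xi_m$ is centered given the past and the participants, and $\mathbb E\xi_m^2\ge\gamma_t^2\varepsilon^2/(2K)$.

For twins $m,m'$, let $\mathcal D_j^t=z_m^t-z_{m'}^t$. Then

$$\mathcal D_j^{t+1}=\Big(1+\frac{\alpha_m+\alpha_{m'}}2\Big)\mathcal D_j^t+\Big[\frac{\alpha_m-\alpha_{m'}}2(z_m^t+z_{m'}^t)+(\beta_m-\beta_{m'})z_{\rm hub}^t\Big]+\xi_m-\xi_{m'}.$$

Condition on the past. The counts of the two twins are independent and identically distributed. Exchanging them fixes the first term and negates the bracket, so these two terms are orthogonal. The noise is orthogonal to both.

Put $r_t=\eta_g^t\rho_t/2\ge L\gamma_t/2$ and $h_t=\eta_g^t/(1+r_t)$. Then $\mathbb E\alpha_m=r_t-\eta_g^t\lambda_j$ and $\operatorname{Var}\alpha_m\ge(\eta_g^t)^2\lambda_j/(4K)$. Dropping the bracket gives

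$$\mathbb E(\mathcal D_j^{t+1})^2\ge(1+r_t)^2\varphi_j(h_t)\,\mathbb E(\mathcal D_j^t)^2+\frac{\gamma_t^2\varepsilon^2}K,\qquad \varphi_j(h)=(1-h\lambda_j)^2+\frac{h^2\lambda_j}{8K}.\tag{23}$$

**Some pair of twins is damped slowly.** For $\lambda\in[1/\kappa,1/4]$, choose $j$ with $0\le\lambda_j-\lambda\le1/(4\kappa K)$. Then $\kappa(\lambda_j-\lambda)^2\le\lambda_j/(16K)$. The inequality $(u+v)^2\le(1+1/\kappa)(u^2+\kappa v^2)$ gives, for all $h$,

$$(1-h\lambda)^2+\frac{h^2\lambda}{16K}\le\Big(1+\frac1\kappa\Big)\varphi_j(h).$$

By Lemma 5, for every set of at most $T$ rounds there is a $j$ such that the product over that set satisfies

$$\prod_t\varphi_j(h_t)\ge e^{-CT/\Gamma},\qquad\text{with }\Gamma=\Gamma_*.\tag{24}$$

If $\eta_g$ is constant, (24) holds with $\Gamma=\kappa$. For $\eta_g\le16$, take $\lambda_j=1/\kappa$, so that $\varphi_j(h_t)\ge e^{-64/\kappa}$. For $\eta_g>16$, we have $E\eta_l^tL\le1/16$, so $r_t\le L\gamma_t\le1$ and $h_t\ge8$. Then $\varphi_j(h_t)\ge1$ at $\lambda_j=1/4$.

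**Conclusion for the goal $\mathcal E_T\le\varepsilon^2$.** By (22), there is a first round $t_0<T$ with $L\gamma_{t_0}\ge1/T$. It satisfies $\sum_{t\le t_0}L\gamma_t\le2$. Use the additive term of (23) at $t_0$ and the multiplicative term afterwards. Since $(1+r_t)^2\ge e^{L\gamma_t/2}$, (22) and (24) give a $j$ with

$$L^2\,\mathbb E(\mathcal D_j^T)^2\ge\frac{\varepsilon^2}{KT^2}\exp\Big(\frac{\Lambda-2}2-\frac{CT}\Gamma\Big).\tag{25}$$

Also $\mathcal E_T\ge\pi_*L^2\,\mathbb E(\mathcal D_j^T)^2/2$. Take logarithms and use $\log T\le T/\Gamma+\log(2\kappa)$. The goal $\mathcal E_T\le\varepsilon^2$ then forces

$$CT/\Gamma\ge\Lambda/2-C\log(\kappa K).$$

Under the hypothesis on $L\Delta/\varepsilon^2$, this gives $T\ge c\Gamma\Lambda$.

**Conclusion for the weaker goal.** Let $t_1<T$ be the last round with $\gamma_{t_1}>0$. Then $t_1>t_0$ and $\bar w^T=\bar w^{t_1+1}$. Inequality (25) holds for some $\mathcal D_j^{t_1}$, with $\Lambda-3$ in place of $\Lambda-2$.

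Given the past, the change of $\bar z$ in round $t_1$ is a sum of independent client contributions. Those of the negative-curvature clients of leaf $m$ have total variance at least $(\pi_*L\gamma_{t_1}z_m^{t_1})^2/(4K)$. Keeping only the two twins, we get

$$\mathbb E|\nabla f(\bar w^T)|^2\ge\frac{L^2}4\,\mathbb E(\bar z^T)^2\ge\frac{\pi_*^2(L\gamma_{t_1})^2}{32K}\,L^2\,\mathbb E(\mathcal D_j^{t_1})^2.$$

The additional hypothesis gives $(L\gamma_{t_1})^2\ge e^{-\Lambda/4}$. Hence $CT/\Gamma\ge\Lambda/4-C\log(\kappa K)$, and again $T\ge c\Gamma\Lambda$. □
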